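# A square-root law for the lifetime of regulated responses in non-reciprocal immune networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Hopfield-type network of helper lymphocytes that arises from a helper–effector system when the cytokine signals sent in the two directions differ. There are $H$ helper clones, proportionally many effector clones and no self-couplings. The helpers follow heat-bath dynamics at inverse noise $\beta$, and $H\to\infty$ before $\beta\to\infty$. We consider responses in which every helper is stable by a fixed margin, such as those obtained by suppressing the bystander clones. With reciprocal signals such a response lasts at least $\exp(c\beta H)$, as in the Arrhenius law. We prove that for every correlation $|\rho|<1$ between the two directions it lasts $\exp(H\beta^{1/2+o(1)})$. The upper bound needs no margin: under any effector activation of bounded mean square, every configuration turns into every other in unit time with probability at least $\exp(-H\beta^{1/2+o(1)})$. The results extend to the partially asymmetric Sherrington–Kirkpatrick model. In both models the largest mixing time over external fields of bounded mean square obeys the same square-root law.

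Keywords: Theoretical Immunology, Non-equilibrium Statistical Mechanics, Metastability

## 1 Introduction

An immune response must be selected correctly and then maintained against noise. Agliari, Barra, Guerra and Moauro [1] described its selection as the retrieval of a pattern in a Hopfield network [2] of helper clones, whose couplings are generated by the B and killer clones. Their description is thermodynamic because each helper and each effector exchange the same signal in both directions. They pointed out that biology does not guarantee this symmetry, and put its removal first among their open questions.

Here we ask how long a response lasts without the symmetry. For symmetric couplings the answer comes from the energy. At small load each pattern is surrounded by an extensive energy barrier (Newman [3]), and the noiseless dynamics corrects a small fraction of errors, up to a residue, whatever the order of the updates (Komlós and Paturi [4]). The equilibrium free energy is now known at every load [5]. The result closest to ours is Sellke's [6]: the symmetric Sherrington–Kirkpatrick (SK) model with $H$ spins has mixing time at least $e^{c\beta H}$ at low noise, because it has states in which nearly all spins are stable by a fixed margin [7, 8].

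Asymmetric networks have long been studied by dynamical mean-field theory and by simulation [9–12], and they are again an active subject [13–15]. That work indicates that retrieval tolerates moderate asymmetry. One might therefore expect a weak asymmetry merely to lower the constant $c$. To our knowledge, the low-noise behavior of escape times had not been determined for asymmetric networks at extensive load.

We prove that the asymmetry changes the power of $\beta$ from $1$ to $1/2$, however weak it is and however small the extensive load. The reason is that non-reciprocal signals allow two small groups of helpers to switch each other on and off indefinitely, with no help from the noise. Such a loop can turn any other helpers against their fields. The noise only has to start it.

Section 2 describes the agents and Sec. 3 defines the model. Section 4 states the theorems and explains the exponent, and Sec. 5 lists what remains open. All proofs are in the appendices.

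## 2 The immunological setting

We keep the agents of [1].

*Helper clones.* Each clone is either active or quiescent. A response is a configuration of all the helper clones.

*Effector clones.* B and killer clones have continuous activities, which adjust quickly to the helpers. The two branches enter in the same way, so we count them together.

*Cytokines.* A signal is excitatory or inhibitory. The signal from a helper to an effector may now differ from the one that comes back.

*Activation and suppression.* The baseline activity of an effector can be shifted. An antigen shifts one clone, a lymphocytosis shifts a whole branch, and regulation silences the clones that take no part in the current response.

## 3 The model

There are $H$ helper clones and $P$ effector clones, with $P/H\to\alpha\in(0,\infty)$. Helper $i$ sends $\xi_i^\mu=\pm1$ to effector $\mu$ and receives $\eta_i^\mu=\pm1$. The pairs $(\xi_i^\mu,\eta_i^\mu)$ are i.i.d. and centered, with $\mathbb E\,\xi_i^\mu\eta_i^\mu=\rho$. Helper configurations are written $x,y,z,w\in\{\pm1\}^H$, and $d$ is the Hamming distance. Norms are Euclidean for vectors and operator norms for matrices.

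### 3.1 The off-equilibrium approach

Let $\psi_\mu$ be the baseline of effector $\mu$. We replace its activity by the mean value $\psi_\mu+H^{-1/2}\sum_j\xi_j^\mu x_j$. As in the effective Hamiltonian of [1], we omit the action of a helper on itself. The fields on the helpers are then $\varphi(x)=Jx+\theta$, where
$$J_{ij}=\frac1H\sum_{\mu}\eta_i^\mu\xi_j^\mu\quad(i\ne j),\qquad J_{ii}=0,\qquad \theta_i=\frac1{\sqrt H}\sum_\mu\eta_i^\mu\psi_\mu. \tag{1}$$
The *margin* of site $i$ is $u_i(x)=x_i\varphi_i(x)$. The site is *unstable* if $u_i(x)<0$. In the heat-bath process $h(t)$, site $i$ flips at rate
$$\frac1{1+e^{2\beta u_i(x)}}. \tag{2}$$
If $\rho=1$, and $\psi_\mu=k_0/\sqrt\beta$ on the killer branch and $0$ elsewhere, this process is reversible for the Gibbs measure that describes lymphocytosis in [1].

### 3.2 On the properties of the couplings

Put $\ell(a)=a\log(e/a)$, which is increasing on $[0,1]$. A sequence of $H\times H$ matrices with zero diagonal is *admissible* if there are $L\ge1$, $v>0$ and $|\tau|<1$ with the following properties.

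**(J1)** For all $a\in(0,1]$, every submatrix with at most $aH$ rows and at most $aH$ columns has norm at most $L\sqrt{\ell(a)}$.

**(J2)** The matrices with entries $J_{ij}^2-v/H$ and $J_{ij}J_{ji}-\tau v/H$ have norm $o(1)$.

In particular $\|J\|\le L$ and $\max|J_{ij}|=o(1)$.

**Proposition 1.** *With probability tending to one, the couplings (1) satisfy (J1) and (J2), with $v=\alpha$ and $\tau=\rho^2$. The same holds, with $v=1$, for the partially asymmetric SK model, in which the pairs $(J_{ij},J_{ji})_{i<j}$ are independent centered Gaussians with variances $1/H$ and correlation $\tau$.*

Thus every $|\rho|<1$ is covered. With probability tending to one we also have $\|\theta\|\le C\|\psi\|$ for all $\psi$.

## 4 Non-reciprocal signalling: statements and outcomes

Fix $\Theta>0$ and consider external fields with $\|\theta\|\le\Theta\sqrt H$. They may depend on $J$ and $\beta$. The mixing time $t_{\rm mix}$ is the first time at which the law of $h(t)$ is within $1/4$ of stationarity in total variation, from every start. Below, $\beta_0$, $c$ and $C$ depend on the fixed parameters but not on $H$.

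**Theorem 1.** *Let $J$ be admissible and $\varepsilon>0$. For each $\beta\ge\beta_0$ and all large $H$,*
$$\mathbb P_x\big(h(1)=y\big)\ge\exp\big(-H\beta^{1/2+\varepsilon}\big)\qquad\text{for all }x,y\text{ and all }\|\theta\|\le\Theta\sqrt H .$$
*Consequently $t_{\rm mix}$ and all mean hitting times are at most $\exp(H\beta^{1/2+\varepsilon})$.*

Call $y$ *$\gamma$-gapped* if $u_i(y)\ge\gamma$ for all $i$. Given $r\in(0,1]$, its *lifetime* $\mathcal T$ is the first time at which the process started at $y$ has $d(h(t),y)\ge rH$.

**Theorem 2 (square-root law).** *Fix $\varepsilon,\gamma>0$ and $r\in(0,1]$, and let $\beta\ge\beta_0$.*

*(i) If $J$ is admissible, $\|\theta\|\le\Theta\sqrt H$ and $y$ is $\gamma$-gapped, then with probability tending to one as $H\to\infty$,*
$$\exp\big(H\beta^{1/2-\varepsilon}\big)\le\mathcal T\le\exp\big(H\beta^{1/2+\varepsilon}\big). \tag{3}$$

*(ii) If $J$ is admissible and $\Theta$ is a large enough constant, then $\sup_{\|\theta\|\le\Theta\sqrt H}t_{\rm mix}$ lies between the bounds (3) for all large $H$.*

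*(iii) If instead $J$ is symmetric, has zero diagonal and satisfies (J1), and $y$ is $\gamma$-gapped, then $\mathcal T\ge e^{c\beta H}$ with probability tending to one.*

Part (iii) is the argument of [6], included for comparison. The proof of Theorem 1 also gives a statement with no noise at all.

**Theorem 3.** *Let $J$ be admissible and $\varepsilon>0$. For all large $H$, all $\|\theta\|\le\Theta\sqrt H$ and all $x,y$, there is a configuration within distance $\varepsilon H$ of $x$ from which at most $CH$ flips of unstable sites lead to within distance $\varepsilon H$ of $y$.*

### 4.1 The origin of the exponent

The following sketch ignores factors that are subpolynomial in $\beta$. A cost $c$ means a probability $e^{-cH}$.

Displacing a fraction $\delta$ of the helpers against their fields costs $\beta\delta$. A well-chosen displacement cancels the fields on a further fraction $\delta^2$. Among these we find groups $S$ and $S'$ such that flipping $S$ destabilizes $S'$, while flipping $S'$ restores $S$. This is the only step that uses $|\tau|<1$.

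One turn of the loop requires only that about $\delta^2H$ updates come in a suitable order. It costs $\delta^2$ at every noise level, and it can flip a fraction $\delta^4$ of the helpers in a prescribed set. Doubling the displacement therefore costs $(\delta/\delta^4)\,\delta^2=1/\delta$, and later doublings are cheaper. The total $\beta\delta+1/\delta$ is smallest at $\delta=\beta^{-1/2}$. Appendix D shows that no other way out of a gapped state has a smaller exponent.

### 4.2 Regulation, autoimmunity and ageing

Consider the response $y=\eta^1$. Stimulate clone $1$ with strength $\lambda\ge0$ and silence all the others:
$$\psi_1=\lambda\sqrt H,\qquad \psi_\mu=-H^{-1/2}\,\xi^\mu\cdot y\quad(\mu\ge2). \tag{4}$$
By (1) and Hoeffding's inequality, with probability tending to one and uniformly in $i$,
$$u_i(y)=\lambda+\frac1H\,\xi^1\cdot\eta^1-\frac1H\sum_\mu\eta_i^\mu\xi_i^\mu=\lambda+\rho(1-\alpha)+o(1).$$
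Moreover $\|\theta\|=\|\varphi(y)-Jy\|=O(\sqrt H)$. Theorem 2 therefore gives the following.

**Corollary.** *Suppose $\lambda+\rho(1-\alpha)>0$. As $H\to\infty$ and then $\beta\to\infty$, the regulated response (4) has lifetime $\exp(H\beta^{1/2+o(1)})$ if $|\rho|<1$, and at least $e^{c\beta H}$ if $\rho=1$.*

No antigen is needed when $\rho>0$ and $\alpha<1$. The theorems bear on each of the three sources of failure considered in [1].

- *Clonal expansion and suppression.* Apply Theorem 1 to a response directed at a self-reactive clone. No baseline with $\|\psi\|=O(\sqrt H)$ delays it beyond mean time $\exp(H\beta^{1/2+\varepsilon})$.
- *Balance of the subpopulations.* The effect has no threshold in $\alpha$. By Theorem 3, the protection under arbitrary update orders found in [4] is lost at every positive load.
- *Ageing.* The logarithm of the lifetime of a regulated response decreases with the noise level with exponent $1/2$ instead of $1$.

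## 5 Outlook

Reciprocal signalling is a singular case of this network: the exponent of $\beta$ is $1/2$ for all $|\rho|<1$, while the Arrhenius law holds at $\rho=1$. We have not located the crossover between the two laws, and our $\beta_0$ is not uniform as $\rho\to1$ or $\alpha\to0$. For a response that is not gapped, including a stored pattern without regulation, we have proved only the upper bound on its lifetime. The proof also uses the absence of self-couplings and the fact that unstable sites flip at a rate bounded below. It does not cover the joint dynamics of helpers and fluctuating effectors.

## Appendix A: Random couplings and elementary moves

We use the standard inequalities of Bernstein and Efron–Stein [16].

*Proof of Proposition 1.* For fixed unit vectors $f,g$, the quantity $Hf\cdot Jg$ is a sum of $P$ i.i.d. centered terms. Each is a product of two subgaussian variables minus a term bounded by $1$. Hence
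$$\mathbb P(|f\cdot Jg|\ge t)\le2e^{-cH\min(t,t^2)}.$$
Take $t=\frac L2\sqrt{\ell(n/H)}$. The choices of two supports of size $n$, and of points in $1/4$-nets of their unit spheres, number at most $\binom Hn^29^{2n}\le e^{CH\ell(n/H)}$. For large $L$, a union bound over these choices and over $n$ gives (J1). The same net argument gives $\|\eta\|\le C\sqrt H$, and so $\|\theta\|\le C\|\psi\|$.

Let $W$ be either matrix in (J2). The variables $\sqrt HJ_{ij}$ have bounded moments of every order. By the central limit theorem, finitely many pairs $\sqrt H(J_{ij},J_{ji})$ with distinct $\{i,j\}$ converge to independent Gaussian pairs with variances $\alpha$ and correlation $\rho^2$. Thus $\mathbb E\,W_{ij}W_{kj}W_{kl}W_{il}=o(H^{-4})$ for distinct indices. The remaining $O(H^3)$ terms of this form are $O(H^{-4})$ each. Therefore $\mathbb E\|W\|^4\le\mathbb E\operatorname{tr}(WW^{\mathsf T})^2\to0$. The SK case is proved in the same way. ∎

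**Conventions.** Rescale $J,\theta,\beta$ so that $v=1$. Until the end of Appendix C, enlarge $L$ so that $\|\theta\|\le L\sqrt H$. Then $\|\varphi(m)\|\le2L\sqrt H$ for all $m\in[-1,1]^H$. The constants $C,c$ depend only on $L$ and $\tau$. Fix $\varepsilon\in(0,1]$, let $\omega$ be a sufficiently large power of two, and put
$$\Lambda=\log\omega,\qquad\Gamma=\omega^{\varepsilon/17},\qquad K^2=\Lambda^{9/10},\qquad k=\lceil\Lambda^{1/5}\rceil .$$
Thus $\Gamma$ dominates every fixed power of $\Lambda$ and of $e^{K^2}$, and $\ell(a)\le C\Lambda a$ for $a\ge\omega^{-20}$. We then take $H$ large. The symbol $o(1)$ refers to $H\to\infty$ at fixed $\omega$, uniformly in $\theta$ and in the configurations and sets involved.

We write $1_A$ for the indicator vector of $A$ and $g_A$ for the restriction of $g$ to $A$. A *$p$-subset* of a set contains each of its sites independently with probability $p$. The gauge change $J_{ij}\mapsto z_iz_jJ_{ij}$, $\theta_i\mapsto z_i\theta_i$ preserves all the hypotheses.

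**Lemma 1.** *Let $g\in[-2,2]^H$ have at most $aH$ nonzero entries, and let $t^2>4L^2\ell(a)$. Then at most $4L^2\ell(a)\,aH/t^2$ sites have $|(Jg)_i|\ge t$.*

*Proof.* Let $n=\lfloor aH\rfloor$, which we may assume positive. By (J1), any set $A$ of at most $n$ such sites satisfies $|A|t^2\le4L^2\ell(a)n<nt^2$. So there are fewer than $n$ such sites in all, and the inequality applies to the whole set. ∎

Let $(X,Y)$ be a pair of standard Gaussians with correlation $\tau$.

**Lemma 2.** *Let $S$ be a $p$-subset of $U$, with $p$, $1-p$ and $|U|/H$ bounded away from zero. Put*
$$\sigma^2=p(1-p)\frac{|U|}H,\qquad X_j=\frac{(J(1_S-p1_U))_j}\sigma,\qquad Y_j=\frac{(J^{\mathsf T}(1_S-p1_U))_j}\sigma .$$
*If the functions $f_j$ are uniformly bounded in $C^3(\mathbb R^2)$, then $H^{-1}\sum_j[f_j(X_j,Y_j)-\mathbb Ef_j(X,Y)]\to0$ in mean square.*

*Proof.* By (J2), for all but $o(H)$ sites $j$ the covariance of $(X_j,Y_j)$ is that of $(X,Y)$ up to $o(1)$. The independent summands are uniformly $o(1)$, so Lindeberg's theorem handles the expectation.

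Switching the membership of $i$ in $S$ changes $\sum_jf_j(X_j,Y_j)$ by $\pm\sigma^{-1}(J^{\mathsf T}\partial_1f+J\partial_2f)_i+O(1)$. Here $\partial_1f$ and $\partial_2f$ are the vectors of derivatives at the points $(X_j,Y_j)$. The squares of these changes sum to $O(H)$, so the variance is $O(H)$ by Efron–Stein. ∎

Realize (2) by choosing uniform sites at total rate $H$ and flipping the chosen site with probability (2). The successive updates form a discrete chain. A task has *cost* $c$ if this chain completes it within $cH$ steps with probability at least $e^{-cH}$. It is done *without noise* if that bound already follows by counting paths in which every step flips an unstable site, with weight $1/(2H)$ per step. Such a cost is valid for all $\beta$. Costs of successive tasks add, by the Markov property.

**Lemma 3.** *Let $a\le1/2$. In (a) and (b) assume $\kappa^2\ge16L^2\ell(a)$.*

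*(a) If $|G|\le aH$ and $u_i(z)\le-\kappa$ on $G$, then from $z$ one can flip at least half of $G$ at cost $3\ell(a)$, without noise.*

*(b) Let $z,z'$ differ exactly on a disjoint union $G\cup E$ of at most $aH$ sites, with $u_i(z')\ge\kappa$ on $G$. From $z$ one can flip all but at most $16L^2\ell(2|E|/H)|E|/\kappa^2$ sites of $G$ at cost $3\ell(a)$, without noise.*

*(c) Let $z,z'$ differ exactly on $G$, with $|G|\le aH$, and let $w\in\{z,z'\}$. Going from $z$ to $z'$ has cost*
$$3\ell(a)+2\beta\Big(6La+\frac1H\sum_{i\in G}|\varphi_i(w)|\Big).$$

*Proof.* Let $R$ be the part of $G$ not yet flipped. If at least half of $R$ is available at each step, the total weight of the paths is at least $|G|!/(4H)^{|G|}\ge e^{-3\ell(a)H}$.

(a) After $n<|G|/2$ flips, Lemma 1 shows that at most $n/4\le|R|/2$ fields have moved by $\kappa$ or more. The other sites of $R$ are unstable.

(b) The current state differs from $z'$ on $R\cup E$. A site of $R$ is unstable unless its field differs by at least $\kappa$ from its field at $z'$. If $|R|\ge|E|$, Lemma 1 allows at most $(|R|+|E|)/4\le|R|/2$ exceptions. If $|R|<|E|$, it allows at most $8L^2\ell(2|E|/H)|E|/\kappa^2$. This is below $|R|/2$ until the stated bound is reached.

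(c) The current field vector is within $2L\sqrt{aH}$ of $\varphi(w)$. So on at least half of $R$ the two fields differ by at most $3L\sqrt{aH/|R|}$. Use these sites, bound (2) below by $\frac12e^{-2\beta|\varphi_i|}$, and note that $\sum_{n\le aH}\sqrt{aH/n}\le2aH$. ∎

## Appendix B: The loop and the work it performs

Let $\omega^{-2}\le\kappa\le\Gamma^{-1}$ and $s=\kappa^2/K^2$.

**Lemma 4.** *Let $U,V$ be disjoint sets of at least $\Gamma\kappa^2H/2$ sites each, and let $\chi=\pm1$. There are disjoint groups $S_1,\dots,S_k\subset U$ and $S_1',\dots,S_k'\subset V$, each of size between $sH/(2k)$ and $2sH/k$, whose unions $S$ and $S'$ satisfy*
$$J1_S\ge4\kappa\ \text{ on }S',\qquad \chi J1_{S'}\ge4\kappa\ \text{ on }S. \tag{5}$$
*Moreover, with $S_{\le l}=S_1\cup\dots\cup S_l$, for every $l$*
$$|J1_{S_{\le l}}|\le\kappa/8\ \text{ on }S,\qquad |J1_{S'_{\le l}}|\le\kappa/8\ \text{ on }S'. \tag{6}$$

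*Proof.* Put $\vartheta=\Gamma\kappa^2/4$ and $p=s/\vartheta=4/(\Gamma K^2)$. Shrink $U$ to $\lfloor\vartheta H\rfloor$ sites. By Lemma 1, at most $C\Lambda p\vartheta H$ sites have $p|(J1_U)_j|\ge\sqrt s$. Shrink $V$ to $\lfloor\vartheta H\rfloor$ sites that avoid them.

*Sampling.* Let $S$ be a $p$-subset of $U$, with the notation of Lemma 2, so that $\sigma^2=(1-p)s+o(1)$. Choose a smooth $f:\mathbb R^2\to[0,1]$, supported where both $X$ and $\chi Y$ lie in $[6K,6K+3]$, and equal to $1$ on a unit square. Because $|\tau|<1$,
$$\bar f:=\mathbb Ef(X,Y)\ge e^{-CK^2}.$$
Hence $\Lambda p/\bar f^3$ is as small as we wish. Define $q_j=(p/\bar f)f(X_j,Y_j)$ on $V$ and $q_j=0$ elsewhere. Given $S$, put each $j$ in $S'$ independently with probability $q_j$. Assign the sites to the $k$ groups independently and uniformly.

By Lemma 2, $H^{-1}\sum_jq_j\to s$ in mean square. So with probability tending to one every group has $(1+o(1))sH/k$ sites. On $S'$ we have $J1_S\ge6K\sigma-\sqrt s\ge5\kappa$. Finally, (J1) gives
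$$\|(Jq)_{U\cup V}\|^2\le C\Lambda s^2H/\bar f^2. \tag{7}$$

*The reaction on $S$.* This is a cavity computation of an Onsager term, as in [17]. Let $q^{(i)}$ be $q$ computed from $S\setminus\{i\}$. For $i\in S$, Taylor's formula gives
$$(Jq)_i-(Jq^{(i)})_i=\frac p{\bar f\sigma}\sum_{j\in V}\big(J_{ij}J_{ji}\,\partial_1f+J_{ij}^2\,\partial_2f\big)(X_j,Y_j)+o(1).$$
The remainder is $o(1)$ because $\sum_j|J_{ij}|(J_{ij}^2+J_{ji}^2)=o(1)$. By (J2) and Lemma 2, up to errors whose squares have expected sum $o(H)$, the right side equals
$$\mathcal R=\frac s{\bar f\sigma}\,\mathbb E(\tau\partial_1f+\partial_2f)(X,Y)=\frac s{\bar f\sigma}\,\mathbb E[Yf(X,Y)].$$
The last step is Gaussian integration by parts. The choice of $f$ gives $\chi\mathcal R\ge6\kappa$.

Since $q^{(i)}$ is independent of the event $i\in S$, (7) yields
$$\mathbb E\sum_{i\in S}(Jq^{(i)})_i^2=\frac p{1-p}\,\mathbb E\sum_{i\in U\setminus S}(Jq)_i^2\le s^2H.$$
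By (J2), the sampling of $S'$ contributes
$$\mathbb E\sum_{i\in S}\big(J(1_{S'}-q)\big)_i^2\le\mathbb E\sum_{i\in S}\sum_jJ_{ij}^2q_j=(s^2+o(1))H.$$
Altogether $\mathbb E\sum_{i\in S}((J1_{S'})_i-\mathcal R)^2\le Cs^2H$.

*Interference.* Since $J_{ii}=0$, the event $i\in S'$ is independent of $(J1_{S'_{\le l}})_i$ given $S$. By (7), (J2) and $q_i\le p/\bar f$,
$$\mathbb E\sum_{i\in S'}(J1_{S'_{\le l}})_i^2\le\mathbb E\sum_iq_i\Big[(Jq)_i^2+\sum_jJ_{ij}^2q_j\Big]\le2s^2H.$$
The same bound holds for $S$, with $p1_U$ in place of $q$.

*Pruning.* Let $R_0$ be the set of sites that violate (5) or (6) with the stricter constants $5\kappa$ and $\kappa/16$. The estimates above give $\mathbb E|R_0|\le Cks^2H/\kappa^2$. Fix a realization with the right group sizes and with $|R_0|\le\nu H$, where $\nu=Cks/K^2$.

Given $R_n$, consider the $2k$ vectors $J1_{R_n\cap S_{\le l}}$ and $J1_{R_n\cap S'_{\le l}}$. Let $R_{n+1}$ consist of the sites of $S\cup S'$ outside $R_0\cup\dots\cup R_n$ at which one of them has modulus at least $t_n=2^{-n/4}\kappa/200$. We have $\ell(2^{-n}\nu)\le C2^{-n/2}\Lambda\nu$. So if $|R_n|\le2^{-n}\nu H$, Lemma 1 gives
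$$|R_{n+1}|\le\frac{Ck\Lambda\nu}{\kappa^2}\,2^{-n}\nu H\le2^{-n-1}\nu H,$$
because $k\Lambda\nu/\kappa^2=Ck^2\Lambda/K^4\le C\Lambda^{-2/5}$.

Delete all the $R_n$. This removes at most $2\nu H\le sH/(4k)$ sites. At the surviving sites it changes each quantity in (5) and (6) by at most $\sum_nt_n\le\kappa/16$. ∎

Call $z$ *$\kappa$-soft in $A$* if at least $\Gamma\kappa^2H$ sites of $A$ have margin in $[-5\kappa,-2\kappa]$, and at least $\Gamma\kappa^2H$ have margin in $[2\kappa,5\kappa]$.

**Lemma 5 (one turn).** *Let $z$ be $\kappa$-soft in $A$, and let $1\le F\le\omega^2$. Let $T$ be a set with $\kappa^2/F^2\le|T|/H\le\kappa^2$ on which $|\varphi_j(z)|\le F$. From $z$, at cost $\Lambda\kappa^2$ and without noise, one can reach a state that differs from $z$ on a set $E_0\subset T$ with*
$$|E_0|\ge\frac{\kappa^4H}{\Gamma^2F^2},$$
*and on at most $|E_0|/2$ other sites, all in $A$.*

*Proof.* Change gauge so that $z=(1,\dots,1)$. Let $U$ and $V$ be the sites of $A\setminus T$ in the negative and the positive band, respectively. Apply Lemma 4 with $\chi=-1$. Then $|S_1|\ge\kappa^2H/\Lambda^2$. We may use Lemma 3 with $a=4s/k$, since $\ell(a)\le C\kappa^2\Lambda^{-1/10}$.

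*The work.* Put $b=\kappa^4/(\Gamma F^2)$ and $p=bH/|T|\le\kappa^2/\Gamma$. Let $B$ be a $p$-subset of $T$. In the notation of Lemma 2 for this subset,
$$(J^{\mathsf T}1_B)_i=\sqrt{(1-p)b}\;Y_i+p(J^{\mathsf T}1_T)_i .$$
The last term exceeds $\sqrt b$ in modulus on at most $L^2pH$ sites, a negligible fraction of $S_1$. By Lemma 2, a fixed positive fraction of $S_1$ has $Y_i\ge3$. We can therefore fix $B$ with $|B|\le2bH$ such that
$$G=\{i\in S_1:(J^{\mathsf T}1_B)_i\ge\sqrt b\}$$
has at least $c|S_1|$ sites.

By Lemma 3(a), flip a subset $G'$ containing at least half of $G$. Whichever subset this is,
$$\sum_{j\in B}(J1_{G'})_j\ge\frac{c\sqrt b\,\kappa^2H}{\Lambda^2}=\frac{c\sqrt\Gamma}{\Lambda^2}\,FbH\ge2F|B|.$$
So $B'=\{j\in B:(J1_{G'})_j\ge F\}$ carries at least half of this sum. By (J1), $\|(J1_{G'})_B\|^2\le C\Lambda\kappa^4H$, and Cauchy–Schwarz gives $|B'|\ge cbH/\Lambda^5$. The current field on $B'$ is at most $F-2F\le-\kappa$. Lemma 3(a) now flips a set $E_0\subset B'$ of the required size.

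*The return.* Let $z_0=z,z_1,\dots,z_{4k}=z$ be obtained by flipping, one group at a time,
$$S_1,\dots,S_k,\quad S_1',\dots,S_k',\quad S_1,\dots,S_k,\quad S_1',\dots,S_k'.$$
By (5) and (6), the field at $z_l$ on the group just flipped is, in the four phases respectively,
$$\le-2\kappa+\tfrac\kappa4,\qquad\le5\kappa-8\kappa+\tfrac\kappa4,\qquad\ge-5\kappa+8\kappa-\tfrac\kappa2,\qquad\ge2\kappa-\tfrac\kappa2 .$$
In every case that group has margin at least $\kappa$ at $z_l$.

Apply Lemma 3(b) with $z'=z_1,\dots,z_{4k}$ in turn. At each stage, the sites to be flipped are the discrepancies inside the current group, and $E$ consists of the other discrepancies. Initially $E=E_0$. While $|E|\le4bH$, one stage multiplies the number of leftover discrepancies by at most $1+C\Lambda b/\kappa^2\le1+C\Lambda/\Gamma$. The product of $4k$ such factors is at most $3/2$. The sites of $E_0$ are never touched again, and all other discrepancies lie in $S\cup S'\subset A$.

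The total cost is $3(4k+2)\ell(4s/k)\le C\Lambda s\le\Lambda\kappa^2$. ∎

## Appendix C: A route along which the loop keeps running

Fix $x$ and $y$. Call a site $j$ *light* if $|\varphi_j(x)|$ and $|\varphi_j(y)|$ are both at most $10L$. There are at least $0.92H$ light sites. To each dyadic scale $\delta\in[1/\omega,1]$ we attach
$$b=\delta^2/\Gamma,\qquad\kappa=\delta/\Gamma^3,\qquad t=\kappa^2/\Gamma=\delta^2/\Gamma^7 .$$
The next lemma is the linear-algebra rounding familiar from discrepancy theory [18].

**Lemma 6.** *Let $|B|\le bH$, $m\in[-1,1]^H$ and $w\in\{\pm1\}^H$. There is a configuration $z$, equal to $m$ wherever $m_i=\pm1$, such that*
$$\|(J(z-m))_B\|\le Cb\sqrt{\Lambda H},\qquad 0\le\tfrac12\|m-w\|_1-d(z,w)\le2bH .$$

*Proof.* Consider the points of the cube that share with $m$ its coordinates $\pm1$, the vector $(Jm)_B$ and the number $w\cdot m$. An extreme point of this polytope has at most $|B|+1\le2bH$ fractional coordinates. Set those equal to the coordinates of $w$ and apply (J1). ∎

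**Lemma 7.** *There are a set $A$ of light sites and a sequence of configurations, called waypoints, divided into stretches of scales $1/\omega,2/\omega,\dots,1/2,1,1/2,\dots,1/\omega$. Adjacent stretches share an endpoint. A stretch of scale $\delta$ has these properties.*

*(i) It has at most $C\delta/t$ waypoints, and consecutive ones are at distance at most $tH$.*

*(ii) Every configuration within distance $8tH$ of one of its waypoints is $\kappa$-soft in $A$.*

*(iii) If it precedes the middle stretch, its waypoints differ from $x$ on at most $C\delta H$ sites, all light. If it follows the middle stretch, the same holds with $y$.*

*Proof.* Choose a set $M$ of $\lfloor H/2\rfloor$ light sites, and let $\Pi$ be the coordinate projection onto $M$. Let $A$ consist of the light sites outside $M$ at which $|J\Pi x|$ and $|J\Pi y|$ are at most $10L$. Then $|A|\ge0.4H$. We describe the stretches near $x$. Those near $y$ are built in the same way and listed backwards.

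*Cancelling the fields.* Take $b$-subsets $B_\delta$ of $A$, coupled so that they increase with $\delta$. Fix a scale and write $B=B_\delta$. The vector $g=\varphi(x-\delta\Pi x)$ is bounded by $20L$ on $A$. Define
$$\tilde f=-2\Pi J^{\mathsf T}\big(g\,(1_B-b1_A)\big),$$
where the product is coordinatewise. Let $f$ be $\tilde f$ with its entries truncated to $[-\delta,\delta]$. Put $m_\delta=x-\delta\Pi x+f$, which lies in $[-1,1]^H$.

The matrix $Q=2J\Pi J^{\mathsf T}$ has norm at most $2L^2$, and (J2) gives $\sum_j(Q_{jj}-1)^2=o(H)$. By independence,
$$\mathbb E\|(g+J\tilde f)_B\|^2\le b\sum_{j\in A}\Big[g_j^2\big(1-(1-b)Q_{jj}\big)^2+b\sum_{i\in A}Q_{ji}^2g_i^2\Big]\le Cb^2H.$$
Each $\tilde f_i$ is a sum of independent centered terms of size $o(1)$, with variance at most $Cb=C\delta^2/\Gamma$. Bernstein's inequality gives $\mathbb E\|f-\tilde f\|^2\le Ce^{-c\Gamma}H\le b^2H$. Hence $\mathbb E\|\varphi(m_\delta)_B\|^2\le Cb^2H$.

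There are $O(\Lambda)$ scales. By Markov's inequality we can fix the sets so that, at every scale and for both $x$ and $y$,
$$bH/3\le|B_\delta|\le bH,\qquad\|\varphi(m_\delta)_{B_\delta}\|\le\Lambda b\sqrt H.$$

*Rounding and joining.* Lemma 6, with $w=x$, turns $m_\delta$ into a configuration $z_\delta$. It equals $x$ off $M$, and it satisfies $d(z_\delta,x)\le\delta H$ and $\|\varphi(z_\delta)_{B_\delta}\|\le2\Lambda b\sqrt H$.

Let $\delta\le1/2$. Since $B_\delta\subset B_{2\delta}$, we also have $\|\varphi(z_{2\delta})_{B_\delta}\|\le8\Lambda b\sqrt H$. Apply Lemma 6 to the midpoint of $z_\delta$ and $z_{2\delta}$, with $w$ one of the two. The result lies on a geodesic between them and splits their distance $n$ into two parts, each at most $n/2+2bH$.

Repeat this on every part for $\lceil\log_2(1/b)\rceil$ levels. The remaining gaps are at most $5bH$, and we fill them with arbitrary geodesics. Each level adds at most $Cb\sqrt{\Lambda H}$ to the largest value of $\|\varphi(z)_{B_\delta}\|$, by convexity. The filling adds at most the same, by (J1). We obtain a geodesic from $z_\delta$ to $z_{2\delta}$ along which
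$$\|\varphi(z)_{B_\delta}\|\le\Lambda^2b\sqrt H .$$
At each of its points, all but $\Lambda^4bH/\Gamma$ sites of $B_\delta$ have $|\varphi_j(z)|\le\delta$. That leaves at least $bH/4$ sites. On them, $J\Pi z=J\Pi x+\varphi(z)-\varphi(x)$ is bounded by $C$.

*Smoothing.* Take $\zeta$-subsets $Z_\zeta$ of $M$, coupled so that they increase with $\zeta$. Let $z[\zeta]$ be $z$ flipped on $Z_\zeta$.

- The stretch of scale $\delta\le1/2$ starts with the points $z[\delta^2/2]$, as $z$ moves along the geodesic above in steps of $\lfloor tH\rfloor$. It continues with the points $z_{2\delta}[\zeta]$, as $\zeta$ rises from $\delta^2/2$ to $2\delta^2$ in steps of $t$.
- The middle stretch consists of the points $z[1/2]$, as $z$ moves in steps of $\lfloor tH\rfloor$ along any geodesic between the two configurations $z_1$ built from $x$ and from $y$.

Last steps may be shorter. Properties (i) and (iii) hold with probability tending to one.

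At a waypoint, the field has mean $\varphi(z-2\zeta\Pi z)$. This mean is at most $C\delta$ in modulus on at least $bH/4$ sites of $A$. For $\delta\le1/2$ this follows from the previous step. For $\delta=1$ it follows from $\|\varphi\|\le2L\sqrt H$.

Lemma 2, in the gauge $z$, describes the fluctuations around the mean. Their standard deviation is of order $\delta$. The sites of $A$ are not flipped by $Z_\zeta$. So, with probability tending to one, each of the intervals $[3\kappa,4\kappa]$ and $[-4\kappa,-3\kappa]$ contains the margins of at least
$$c(\kappa/\delta)\,bH=c\Gamma^2\kappa^2H\ge2\Gamma\kappa^2H$$
sites of $A$. The number of waypoints is bounded in $H$, so one realization works for all of them.

Finally, by Lemma 1, changing at most $8tH$ sites moves at most $8tH$ fields by $\kappa$ or more. This proves (ii). ∎

*Proof of Theorems 1 and 3.* Start at the first waypoint. We approach each later waypoint $w$ to within $tH$, where $t$ belongs to the current stretch. Each approach begins within $5tH$ of $w$, so Lemma 7(ii) applies.

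*One approach.* Suppose the current state $z$ has $d(z,w)>tH$. We check below that there is a set $T$ of $\lfloor tH/2\rfloor$ discrepancies with $|\varphi_j(z)|\le\Gamma^4$. Lemma 5, with $F=\Gamma^4$, then lowers $d(z,w)$ by at least $\kappa^4H/(2\Gamma^{10})$. One approach thus takes at most $16\Gamma^9/\kappa^2$ turns and costs at most $16\Lambda\Gamma^9$. A stretch has at most $C\Gamma^7/\delta$ waypoints, so all the approaches together cost at most $C\Lambda\Gamma^{16}\omega$.

*A finer approach.* At the last waypoint of the middle stretch, where $\kappa=\Gamma^{-3}$, we continue until $d(z,w)\le\omega^{-3}H$. If $d(z,w)=aH$ with $a>\omega^{-3}$, at least half of the discrepancies have $|\varphi_j(z)|\le F=3L/\sqrt a$. Lemma 5 multiplies the distance by at most $1-c\Gamma^{-14}$. The extra cost is at most $C\Lambda\Gamma^{14}$.

*Existence of $T$.* On the middle stretch, at most $4L^2H/\Gamma^8\le tH/4$ fields exceed $\Gamma^4$ in modulus.

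On the other stretches, at most $\omega^{-3}H\le tH/4$ discrepancies are at sites that are not light. Indeed, there are none at the start, and at most $\omega^{-3}H$ after the finer approach. Neither Lemma 5 nor a change of waypoint on these stretches creates new ones. Moreover $z$ is within $C\delta H$ of $x$ or of $y$. By Lemma 1, at most $C\Lambda\delta^2H/\Gamma^8\le tH/4$ fields differ by $\Gamma^4/2$ or more from their values there. The remaining discrepancies supply $T$.

*Conclusion.* The whole route is travelled without noise at cost $\Gamma^{17}\omega=\omega^{1+\varepsilon}$. It starts within $CH/\omega$ of $x$ and ends within $CH/\omega$ of $y$. Taking $\omega$ large proves Theorem 3.

We cross the two end gaps by Lemma 3(c), with $w=x$ and $w=y$ respectively. Their sites are light, except for at most $\omega^{-3}H$ in the last gap. By Cauchy–Schwarz, those contribute at most $2L\omega^{-3/2}H$ to $\sum_i|\varphi_i(y)|$. So going from $x$ to $y$ has cost
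$$c_*=\omega^{1+\varepsilon}+C+C\beta/\omega .$$
Choose $\omega\in[\sqrt\beta,2\sqrt\beta)$, so that $c_*\le C\beta^{(1+\varepsilon)/2}$.

The number of updates in unit time is Poisson with mean $H$ and is independent of the discrete chain. It takes each value $n\le c_*H$ with probability at least $e^{-H-c_*H\log c_*}$. Therefore, for large $\beta$,
$$\mathbb P_x(h(1)=y)\ge e^{-H(1+c_*+c_*\log c_*)}\ge e^{-H\beta^{1/2+\varepsilon}}.$$
The bound on hitting times follows by repeating the attempt in each unit of time. The bound on $t_{\rm mix}$ follows from Doeblin's coupling. ∎

## Appendix D: The lower bounds

*Proof of Theorem 2(i).* The upper bound follows from Theorem 1, applied with $\varepsilon/2$ to the hitting time of $-y$, and from Markov's inequality.

The lower bound uses only (J1). Constants may now depend on $\gamma$. Put
$$\delta=\beta^{-1/2},\qquad\Lambda=\log\beta,\qquad N=\lfloor H/\Lambda^2\rfloor,$$
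and let $n$ be a power of two in $[\Lambda^2\delta^2H,2\Lambda^2\delta^2H]$. For large $\beta$ we have $4\delta\le r$ and $n\le\min(\delta H,N)/100$. We follow the sequence of actual flips. A site is *wrong* if it differs from $y$, and *right* otherwise.

Suppose the number of wrong sites lies in $[\delta H,4\delta H]$. By Lemma 1, at most $C\Lambda\delta^2H\le n/10$ fields differ by $\gamma/4$ or more from their values at $y$. A site whose field has moved by less than $\gamma/2$ flips at rate at least $1/2$ if it is wrong, and at most $e^{-\beta\gamma}$ if it is right. Call a flip of the second kind *thermal*. The total flip rate lies in $[\delta H/4,5\delta H]$, so the next flip is thermal with probability at most $e^{-\beta\gamma/2}$.

*Epochs.* Start from a state $z$ with $d(z,y)\in[2\delta H,3\delta H]$. Let
$$W=\{j:|\varphi_j(z)-\varphi_j(y)|\ge\gamma/4\},\qquad |W|\le n/10 .$$
An *epoch* lasts until $n$ distinct sites outside $W$ have flipped. During it the state stays within $2n$ of $z$, so the estimates above apply.

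At every moment of the epoch, at least $\delta H/2$ wrong sites outside $W$ are unstable and have not yet flipped. Hence each flip adds a new site to the count with probability at least $1/20$. Call the epoch *good* if it has at most $N$ flips, of which at most $n/10$ are thermal. Whatever the past, it fails to be good with probability at most
$$e^{-cN}+2^Ne^{-\beta\gamma n/20}\le e^{-c'H/\Lambda^2}=:q .$$

*A good epoch moves towards $y$.* Let $W'$ be the set of sites whose field differs from its value at $z$ by at least $\gamma/4$ at some moment of a good epoch. Split the epoch into at most $2N/n$ blocks of at most $n$ flips. At the start of a block, Lemma 1 allows at most $C\Lambda n^2/H$ fields to differ by $\gamma/8$ or more from their values at $z$.

An initial segment of a block is a disjoint union of dyadic intervals, at most one of each length $2^{-l}n$. Choose thresholds $t_l=c\gamma2^{-l/4}$ with $\sum_lt_l\le\gamma/8$. There are at most $2^l$ intervals of level $l$. By Lemma 1, the number of fields that change by $t_l$ or more across at least one of them is at most
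$$2^l\cdot\frac{4L^2\,\ell(2^{-l}n/H)\,2^{-l}n}{t_l^2}\le C(1+l)\,2^{-l/2}\,\frac{\Lambda n^2}H .$$
Summing over levels and blocks gives $|W'|\le C\Lambda nN/H\le n/10$.

A site outside $W$ that turns from right to wrong either lies in $W'$ or makes a thermal flip. So at least $4n/5$ of the $n$ counted sites flip exactly once, from wrong to right. A good epoch therefore changes the distance from $y$ by at most $n/10+n/5-4n/5=-n/2$. Any epoch changes it by at most $2n$.

*Excursions.* Whenever the distance reaches $\lceil2\delta H\rceil$ outside an excursion, start one: run epochs until one ends outside $[2\delta H,3\delta H]$. The distance $rH$ cannot be reached before some excursion ends above $3\delta H$.

If an excursion does so after $m$ epochs, then $m\ge m_0=\sqrt\beta/(6\Lambda^2)$, and at least $m/5$ of the epochs are not good. This has probability at most
$$\sum_{m\ge m_0}2^mq^{m/5}\le\exp\big(-cH\sqrt\beta/\Lambda^4\big).$$
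The expected number of excursions begun by time $t$ is at most $Ht$. Hence
$$\mathbb P_y(\mathcal T\le t)\le Ht\,\exp\big(-cH\sqrt\beta/\log^4\beta\big),$$
which implies the lower bound in (3). ∎

*Proof of Theorem 2(ii).* The upper bound is Theorem 1. For the lower bound, fix a large $\omega$ that does not depend on $\beta$. Apply Lemma 4 with $\chi=+1$, $\kappa=1/\Gamma$, and $U,V$ two halves of the sites. The set $D=S\cup S'$ has at least $sH$ sites, and $J1_D\ge\kappa$ on $D$. Let $y=(1,\dots,1)$ and $y'=y-2\cdot1_D$, and define
$$\theta_i=-(J1_{D^c})_i\quad(i\in D),\qquad\theta_i=1+|(Jy)_i|+|(Jy')_i|\quad(i\notin D).$$
Then $\|\theta\|\le4L\sqrt H$, and both $y$ and $y'$ are $\kappa$-gapped. Apply part (i) with $r=s/3$. With probability tending to one, the processes started at $y$ and $y'$ stay in disjoint balls up to time $\exp(H\beta^{1/2-\varepsilon})$. So $t_{\rm mix}$ is at least this time. ∎

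*Proof of Theorem 2(iii).* The chain is reversible for $\pi(x)\propto\exp\big(\beta(\frac12x\cdot Jx+\theta\cdot x)\big)$. Choose $a\le r$ with $2L\sqrt{\ell(a)}\le\gamma$, and let $n=\lfloor aH\rfloor$. If $d(z,y)=n$, then (J1) gives
$$\log\frac{\pi(z)}{\pi(y)}\le\beta\big(-2\gamma n+2L\sqrt{\ell(a)}\,n\big)\le-\beta\gamma n .$$
Started at $y$, the discrete chain is at $z$ after a given number of steps with probability at most $\pi(z)/\pi(y)$. So it reaches distance $n$ within $m$ steps with probability at most $m2^He^{-\beta\gamma n}$. Since updates occur at rate $H$, the claim follows for large $\beta$. ∎
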